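# Exact Tail Exponents of Randomized Straddle Algorithms for Level Set Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

The randomized straddle algorithm of Inatsu, Takeno, Kutsukake and Takeuchi performs level set estimation under a Gaussian process prior, using a confidence parameter drawn from a chi-squared distribution. Its loss bound at confidence $1-\delta$ contains a factor $\delta^{-1}$, and its authors asked whether this can be reduced to $\sqrt{\log(1/\delta)}$. We show that it cannot, and we find the best power of $\delta$. The factor $\delta^{-1/2}$ is valid for every kernel, and no smaller power is valid for every kernel, however ties are broken. The lower bounds hold for ordinary Gaussian and Matérn priors on a cube, in every dimension and for every threshold and positive noise variance. For smooth kernels and the natural tie-breaking rule, the probability that the loss exceeds a fixed value after $t$ evaluations is $t^{-1+o(1)}$. The number of evaluations needed to reach that value has a finite mean and no finite moment of higher order. We also determine the tail for other distributions of the confidence parameter, and give a fixed distribution for which the dependence on $1/\delta$ is logarithmic.

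## 1. Introduction

Level set estimation (LSE) asks where an expensive function $f$ lies above a threshold $\theta$. In applications such as locating defects in a material, the experiment is often run only once. The chance of missing a substantial region then matters as much as the average error.

Many LSE methods based on Gaussian processes (GPs) control exploration through a confidence parameter $\beta_t$. Inatsu et al. (2024) draw $\beta_t$ from $\chi^2_2$, the chi-squared distribution with two degrees of freedom, so that no tuning is needed. For the misclassification loss $r_t$ they prove $\mathbb E[r_t]\le\sqrt{C_1\gamma_t/t}$, where $\gamma_t$ is the maximum information gain. Their Theorem 4.3 deduces that, with probability at least $1-\delta$,
$$
r_t\le \delta^{-1}\sqrt{C_1\gamma_t/t}, \tag{1.1}
$$
and gives a corresponding bound for the cumulative loss. They leave open whether $\delta^{-1}$ can be replaced by $\sqrt{\log(1/\delta)}$. This study determines how far that factor can be improved.

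### 1.1. Related Work

The straddle heuristic is due to Bryan et al. (2005). Gotovos et al. (2013) and Shekhar and Javidi (2019) obtain logarithmic dependence on $1/\delta$ by building $\delta$ into the confidence parameter. The randomization used by Inatsu et al. comes from the work of Takeno et al. (2023) on Bayesian optimization. Takeno et al. (2024) give high-probability bounds for that method when the parameter grows with $t$, and an example in which a constant parameter incurs linear regret.

The closest result for GPs is that of Takeno and Iwazaki (2026) on Thompson sampling. On a two-point domain, they show that linear regret has probability at least a constant times $t^{-17}$. They also obtain a factor $\delta^{-1/2}$ from a second-moment bound of order $t\gamma_t\log t$, and leave its tightness open. We borrow the idea of bounding a second moment from them.

For frequentist bandits with finitely many independent arms, Fan and Glynn (2021) show that asymptotically optimal algorithms have regret tails of order $1/t$ for many reward families, and that additional exploration lightens the tail. Panda and Agrawal (2026) study more general rewards. The mechanism identified by Fan and Glynn is a misleading start that is not corrected in time, and our construction uses it too.

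On a continuous domain, however, evaluations anywhere give information about the neglected region. To obtain the exact exponent, we must show that after all these evaluations some point far from the threshold is still within $(1+o(1))\sqrt{2\log t}$ posterior standard deviations of it. To our knowledge, matching tail exponents were not previously known for a GP algorithm of this kind on a continuous domain.

### 1.2. Contribution

- We prove that the failure probability of the randomized straddle has tail exponent exactly $1$. This holds as a limit for smooth kernels under the natural tie-breaking rule (Theorem 4.2), and as a limit superior for Matérn kernels under any rule (Theorem 4.3).
- We replace $\delta^{-1}$ in (1.1) by $\frac12\delta^{-1/2}$ (Theorem 4.1). The lower bounds show that the power $1/2$ is optimal. For a fixed Matérn-$\nu$ kernel in dimension $d$, the optimal power at the usual rate in $t$ is $\nu/(2\nu+d)$ (Theorem 4.4).
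- We extend the tail asymptotics to gamma, shifted exponential and Weibull parameters, and show that a Pareto parameter gives logarithmic dependence on $1/\delta$ (Appendix A).

## 2. Preliminary

Let $\mathcal X\subset\mathbb R^d$ be finite, or compact with positive volume. Let $f\sim\mathcal{GP}(0,k)$, where $k$ is continuous and $k(x,x)\le1$. In round $t$ we observe $y_t=f(x_t)+\varepsilon_t$, with independent noise $\varepsilon_t\sim N(0,\lambda)$ and $\lambda>0$. We write $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $u_+=\max\{u,0\}$.

**Gaussian Process Model.** Let $\mathcal F_t$ be the history through round $t$, including the algorithm's random choices. Given $\mathcal F_t$, $f$ is a GP with mean $\mu_t$ and standard deviation $\sigma_t$. Put $s_t=\sigma_{t-1}(x_t)$.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, and define
$$
\|g\|_t^2=\|g\|_{\mathcal H}^2+\lambda^{-1}\sum_{i\le t}g(x_i)^2 .
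$$
For a finite linear combination $\ell$ of point evaluations, we have the standard formula
$$
\operatorname{Var}(\ell(f)\mid\mathcal F_t)^{1/2}=\max\{\ell(g):g\in\mathcal H,\ \|g\|_t\le1\}. \tag{2.1}
$$

Let $\gamma_t=\sup\frac12\log\det(\mathbf I+\lambda^{-1}\mathbf K)$, where $\mathbf K$ ranges over kernel matrices of $t$ points, and let $C_1=4/\log(1+\lambda^{-1})$. Every finite set $I$ of rounds satisfies
$$
\sum_{i\in I}s_i^2\le C_1\gamma_{|I|}/2. \tag{2.2}
$$
This follows from Srinivas et al. (2010, Lemma 5.3 and the proof of Lemma 5.4), because discarding the observations outside $I$ only increases variances. Cai et al. (2021) use subsets of rounds in the same way.

**Randomized Straddle.** In round $t$, a point $x$ is classified as high if $\mu_{t-1}(x)\ge\theta$ and as low otherwise. The loss $l_t(x)$ is $|f(x)-\theta|$ if this label is wrong and $0$ otherwise. Let $r_t$ be the uniform average of $l_t$ over $\mathcal X$, and let $R_t=\sum_{i\le t}r_i$. The number of evaluations needed to reach loss $\epsilon>0$ is
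$$
T_\epsilon=\inf\{t\ge1:r_{t+1}\le\epsilon\}.
$$

The parameters $\beta_t\ge0$ are i.i.d. and independent of $f$ and the noise. Write $b_t=\beta_t^{1/2}$. Unless stated otherwise, $\beta_t\sim\chi^2_2$, so that $\mathbb P(b_t>z)=e^{-z^2/2}$. The point $x_t$ maximizes $\max\{\mathrm{STR}_{t-1},0\}$, where
$$
\mathrm{STR}_{t-1}(x)=b_t\sigma_{t-1}(x)-|\mu_{t-1}(x)-\theta| .
$$
When $\mathrm{STR}_{t-1}\le0$ everywhere, all points are tied. A *tie-breaking rule* may depend on $\mathcal F_{t-1}$, $\beta_t$ and independent randomness. We call it *natural* if $x_t$ always maximizes $\mathrm{STR}_{t-1}$ itself.

**Standard Kernels.** We call $k$ *standard* if $\mathcal X=[0,1]^d$ and $k$ is Gaussian or Matérn with $\nu>1/2$, with unit variance and any length scale. A standard kernel is *smooth* if it is Gaussian or $\nu>1$. Put
$$
\kappa=\frac12\ \text{ (Gaussian)},\qquad \kappa=\frac{\nu}{2\nu+d}\ \text{ (Matérn)}.
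$$
Throughout, $c$ and $C$ are positive constants that depend only on $k,d,\theta,\lambda$ and may change from line to line. We use the following known facts. For (K1)–(K3) see Adler and Taylor (2007) and Kanagawa et al. (2018). For (K4) see Srinivas et al. (2010) and Iwazaki (2025).

- **(K1)** We have $k(x,x')=\psi(|x-x'|)$, where $\psi>0$ and $\psi'$ is continuous and negative on $(0,\infty)$. Sample paths are continuous and $\mathbb E\sup|f|<\infty$. Every $g\in\mathcal H$ satisfies $|g(x)-g(x')|\le C\|g\|_{\mathcal H}|x-x'|^{1/2}$.
- **(K2)** If $k$ is smooth, sample paths are $C^1$ and $\mathbb E\sup|\nabla f|<\infty$. Every $g\in\mathcal H$ satisfies $|\nabla g|\le C\|g\|_{\mathcal H}$ and $|\nabla g(x)-\nabla g(x')|\le\|g\|_{\mathcal H}\,\omega(|x-x'|)$, for a fixed nondecreasing $\omega$ with $\omega(0+)=0$.
- **(K3)** For a Matérn kernel, $\mathcal H$ is norm-equivalent to the Sobolev space of order $\nu+d/2$.
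- **(K4)** $\gamma_t\le Ct^{1-2\kappa}(\log et)^C$.

## 3. Proposed Construction

In this section, we construct the event behind both lower bounds. The kernel is standard and $m$ is a large parameter. We treat two cases together.

- **Case $(-)$.** The kernel is smooth, the rule is natural, and $\beta_t$ has any distribution. Put $\|u\|=\sup|u|+\sup|\nabla u|$.
- **Case $(+)$.** The kernel is Matérn, the rule is arbitrary, and $\beta_t\sim\chi^2_2$. Put $\|u\|=\sup|u|$.

In both cases, let $M=10\,\mathbb E\|f\|$.

### 3.1. Misleading Initial Observations

Two observations suffice to put the posterior mean near $\theta$ at one vertex of the cube and far below $\theta$ away from that vertex.

**Lemma 3.1.** For all large $m$, there is an event $\mathcal E\in\mathcal F_2$ with $\mathbb P(\mathcal E)\ge e^{-Cm^2}$ on which the following hold.

1. $\mu_1<\theta$ on $\mathcal X$, and $x_2$ is a vertex with $|x_1-x_2|\ge1/2$.
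2. $\pm(\mu_2(x_2)-\theta)\in[M+1,M+2]$ in Case $(\pm)$.
3. $\mu_2=-h+\mu_2(x_2)k(\cdot,x_2)$, where $h(x_2)=0$, $\|h\|_{\mathcal H}\le Cm$, and $h(x)\ge cm|x-x_2|$ on $\mathcal X$.

Moreover, for every $t\ge2$, the event
$$
G_t=\mathcal E\cap\{\|\mu_i-\mu_2\|\le M\text{ for }2\le i\le t\}
$$
satisfies $\mathbb P(G_t\mid\mathcal E)\ge9/10$.

In particular, on $G_t$,
$$
|\theta-\mu_i(x)-h(x)|\le C\qquad(2\le i\le t,\ x\in\mathcal X). \tag{3.1}
$$

### 3.2. Undetected Region

Next, we look for a point away from the vertex at which the posterior still leaves room for $f$ to exceed $\theta$.

**Definition 3.1.** For $\eta\in(0,1)$ and $\Lambda\ge1$, let $W_t(\eta,\Lambda)\in\mathcal F_t$ be the event that $G_t$ holds and some $x\in\mathcal X$ satisfies
$$
|x-x_2|\ge\eta,\qquad h(x)\le\Lambda m\,\sigma_t(x).
$$

**Lemma 3.2.** Fix $\eta$, $\Lambda$ and $\epsilon$. For all large $m$ and all $t\ge2$,
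$$
\mathbb P(T_\epsilon>t)\ge\tfrac12\,\bar\Phi\big((\Lambda+1)m\big)\,\mathbb P\big(W_t(\eta,\Lambda)\big).
$$

We will show that $W_t$ is likely given $\mathcal E$ when $\Lambda m$ is close to the largest of $b_3,\dots,b_t$. For large $\Lambda$, the cost $e^{-Cm^2}$ of the misleading start is then negligible in the exponent.

## 4. Theoretical Analysis

In this section, we state the main results. All proofs are in Appendix B. We begin with the upper bounds.

**Theorem 4.1.** The following hold for any tie-breaking rule.

(i) For every kernel in Section 2, both $\mathbb E[r_t^2]$ and $\mathbb E[(R_t/t)^2]$ are at most $C_1\gamma_t/(4t)$. Hence each of $r_t$ and $R_t/t$ is, with probability at least $1-\delta$, at most
$$
\tfrac12\,\delta^{-1/2}\sqrt{C_1\gamma_t/t}.
$$

(ii) For a standard kernel, each of $r_t$ and $R_t/t$ is, with probability at least $1-\delta$, at most
$$
C\delta^{-\kappa}\,t^{-\kappa}(\log et)^C. \tag{4.1}
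$$
For every $\epsilon>0$, the probabilities $\mathbb P(r_t>\epsilon)$, $\mathbb P(R_t>\epsilon t)$ and $\mathbb P(T_\epsilon>t)$ are $O(1/t)$, and $\mathbb E[T_\epsilon]<\infty$.

The next theorem is the main lower bound. The kernel, threshold and noise variance are fixed and do not depend on $t$.

**Theorem 4.2.** Let $k$ be a smooth standard kernel, let the rule be natural, and let $\beta_t$ have any distribution. Suppose that $v_t\to\infty$ and $\mathbb P(\beta_1>v_t)\le1/t$. Then, for every $\epsilon>0$,
$$
\mathbb P(T_\epsilon>t)\ge\exp\{-(1+o(1))\,v_t/2\}\qquad(t\to\infty).
$$

For $\chi^2_2$ we may take $v_t=2\log t$. For $t\ge2$, the event $T_{2\epsilon}>t$ implies $r_t>\epsilon$ and $R_t>\epsilon t$. Theorems 4.1 and 4.2 therefore give
$$
\mathbb P(r_t>\epsilon)=t^{-1+o(1)},\qquad \mathbb P(R_t>\epsilon t)=t^{-1+o(1)},\qquad \mathbb P(T_\epsilon>t)=t^{-1+o(1)}.
$$
Thus a fixed accuracy at confidence $1-\delta$ costs $\delta^{-1+o(1)}$ evaluations, whatever the dimension or the smoothness.

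One might try to avoid this cost by exploring whenever the acquisition function vanishes. For Matérn kernels, no such rule improves the exponent.

**Theorem 4.3.** Let $k$ be a standard Matérn kernel, and let the tie-breaking rule be arbitrary. Then, for every $\epsilon>0$,
$$
\limsup_{t\to\infty}\frac{\log\mathbb P(T_\epsilon>t)}{\log t}=-1 .
$$

These two lower bounds answer the question of Inatsu et al.

**Theorem 4.4.** Let $\beta_t\sim\chi^2_2$, and assume the setting of Theorem 4.2 or Theorem 4.3.

(i) For $p>0$, $\mathbb E[T_\epsilon^p]$ is finite if and only if $p\le1$.

(ii) If $\delta^{-\kappa}$ in (4.1) is replaced by $\delta^{-\kappa'}$ with $\kappa'<\kappa$, then for every $C$ the resulting bound fails for some $t$ and $\delta$. This is true both for $r_t$ and for $R_t/t$.

By (K4), the factor $\delta^{-1}$ in (1.1) therefore cannot be replaced by $C\delta^{-\kappa'}$, and in particular not by $C\sqrt{\log(1/\delta)}$. This remains true if additional powers of $\log t$ are allowed. Under a natural rule, the Gaussian kernel alone shows that the power $1/2$ in Theorem 4.1(i) is optimal. Under an arbitrary rule, the same conclusion follows from the Matérn kernels, since $\kappa\to1/2$ as $\nu\to\infty$.

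## 5. Conclusion

We determined the dependence on the failure probability of the randomized straddle. Its factor $\delta^{-1}$ improves to $\delta^{-1/2}$ and to no smaller power valid for all kernels. In the settings of Theorem 4.4, the number of evaluations needed to reach a fixed loss has infinite variance. Appendix A shows that the cause is the light tail of $\chi^2_2$, since a fixed distribution with a heavier tail avoids the problem.

The results have three limitations. First, for arbitrary tie-breaking we obtain the exact exponent only for Matérn kernels, and only along a sequence of horizons. Second, the lower bounds are asymptotic and use $\delta$ slightly below $1/t$. They are compatible with the good average performance reported by Inatsu et al. Third, we make no claim that the rate in $t$ is optimal for fixed $\delta$.

# Appendix

## A. Extension to Other Distributions

In this section, $\beta_t$ has an arbitrary distribution. The following upper bound complements Theorem 4.2.

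**Theorem A.1.** Consider any kernel in Section 2 and any tie-breaking rule. Let $v>0$ and the integer $n\ge1$ satisfy $t\,\mathbb P(\beta_1\ge v)\ge2n$. Then, for every $\epsilon>0$,
$$
\mathbb P\Big(r_t>\sqrt{vC_1\gamma_n/(2n)}+\epsilon\Big)\le\epsilon^{-1}\big(e^{-v/2}+e^{-n/4}\big).
$$

It has two consequences.

**Theorem A.2.** (i) In the setting of Theorem 4.2, suppose that $-\log\mathbb P(\beta_1>v)\sim c_0v^\alpha$ as $v\to\infty$, where $c_0,\alpha>0$. Then, for every $\epsilon>0$,
$$
-\log\mathbb P(r_t>\epsilon)\sim\tfrac12\,(c_0^{-1}\log t)^{1/\alpha}.
$$

(ii) In the setting of Theorem A.1, suppose that $\mathbb P(\beta_1>v)=1/(1+v)$, and put $L=\log(2t/\delta)$. If $t\ge30L^2$, then with probability at least $1-\delta$,
$$
r_t\le L\sqrt{6C_1\gamma_t/t}+1/t .
$$

By (i), a gamma distribution with scale $s$ gives failure probability $t^{-s/2+o(1)}$, regardless of its shape or any constant shift. The distribution in (ii) does not depend on $t$, $\mathcal X$ or $\delta$. It has $\mathbb E[b_t]=\pi/2\approx1.57$, compared with about $1.25$ for $\chi^2_2$.

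## B. Proofs

We use the following fact twice. If $f'$ is a centered GP with covariance $k'$ and $k-k'$ is positive semidefinite, then
$$
\mathbb E\|f'\|\le\mathbb E\|f\|=M/10. \tag{B.1}
$$
Indeed, $f$ has the law of $f'$ plus an independent centered GP, so Jensen's inequality applies.

### B.1. Proof of Lemma 3.1

We have $\mu_1=\mu_1(x_1)k(\cdot,x_1)$ with $\mu_1(x_1)\sim N(0,1/(1+\lambda))$. Also $\sigma_1^2=1-k(\cdot,x_1)^2/(1+\lambda)\ge c$.

First require $\mu_1(x_1)\in[-m-1,-m]$. Then $\mu_1<\theta$ on $\mathcal X$ for large $m$. Hence $\mathrm{STR}_1=b_2\sigma_1+\mu_1-\theta$, which is strictly increasing in $|x-x_1|$. In Case $(+)$, also require $b_2\ge Cm$, with $C$ large enough that $\mathrm{STR}_1>0$. In both cases $x_2$ is then a farthest point from $x_1$. It is therefore a vertex, and it differs from $x_1$ by at least $1/2$ in each coordinate. This gives property 1.

Before $y_2$ is observed, $\mu_2(x_2)$ is conditionally normal, with mean $\mu_1(x_2)\in[-m-1,-cm]$ and variance in $[c,1]$. Our last requirement is property 2. Each requirement has conditional probability at least $e^{-Cm^2}$, and we let $\mathcal E$ be their intersection.

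Put $\rho=k(x_1,x_2)\ge\psi(\sqrt d)$. The posterior update is
$$
\mu_2=\mu_1+\frac{\mu_2(x_2)-\mu_1(x_2)}{\sigma_1^2(x_2)}\Big(k(\cdot,x_2)-\frac{\rho}{1+\lambda}k(\cdot,x_1)\Big).
$$
On $\mathcal E$, the first fraction lies in $(0,Cm]$. So the coefficient of $k(\cdot,x_1)$ in $\mu_2$ is $-B$ for some $B\in[m,Cm]$. Define $h=B\{k(\cdot,x_1)-\rho k(\cdot,x_2)\}$. All of property 3 is now immediate except the lower bound on $h$.

With $u=|x-x_2|$, we have
$$
h(x)/B=\big[\psi(|x-x_1|)-\psi(|x_2-x_1|)\big]+\rho\,\big[1-\psi(u)\big],
$$
and both brackets are nonnegative. If $u\ge1/4$, the second term is at least $cu$. If $u<1/4$, then
$$
|x_2-x_1|^2-|x-x_1|^2=2\langle x-x_2,x_1-x_2\rangle-u^2\ge u-u^2\ge u/2 .
$$
Both distances lie in $[1/4,\sqrt d]$, where $\psi'\le-c$. So the first bracket is at least $cu$.

Finally, $\|\mu_i-\mu_2\|\le\mathbb E[\|f-\mu_2\|\mid\mathcal F_i]$ for $i\ge2$. The right-hand side is a nonnegative martingale, and by (B.1) its value at $i=2$ is at most $M/10$. Doob's maximal inequality gives the bound on $G_t$. ∎

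### B.2. Proof of Lemma 3.2

Condition on a history in $W_t(\eta,\Lambda)$, and take $x$ as in Definition 3.1. Then $\sigma_t(x)\ge c\eta/\Lambda$. Put
$$
Z=\frac{f(x)-\mu_t(x)}{\sigma_t(x)},\qquad g(\cdot)=\operatorname{Cov}(f(\cdot),Z\mid\mathcal F_t).
$$
We can write $f=\mu_t+Zg+f^\perp$, where $f^\perp$ is a centered GP independent of the standard normal variable $Z$. By (B.1), the event
$$
Z\ge(\Lambda+1)m,\qquad\sup|f^\perp|\le M \tag{B.2}
$$
has conditional probability at least $\frac12\bar\Phi((\Lambda+1)m)$.

We have $g(x)=\sigma_t(x)$. The Cauchy–Schwarz inequality, (2.1) and (K1) give $|g(x')-g(x)|\le C|x'-x|^{1/2}$. Thus the function $(\Lambda+1)mg-h$ is at least $m\sigma_t(x)$ at $x$, and it changes by at most $C\Lambda m|x'-x|^{1/2}$ between $x$ and $x'$.

It follows that this function is at least $c'm$ on $V=\{x'\in\mathcal X:|x'-x|\le\eta'\}$, for some $c'>0$ and $\eta'\in(0,\eta/2]$ that do not depend on $m$, $t$ or the history. Since $h\ge0$, we also have $g>0$ on $V$.

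By (3.1), the event (B.2) now implies $f-\theta\ge c'm-C$ on $V$. On the other hand, $\theta-\mu_i\ge cm\eta/2-C>0$ on $V$ for $2\le i\le t$, and $\mu_1<\theta$ by Lemma 3.1. So all of $V$ is misclassified after each of the first $t$ evaluations. Since $\mathrm{Vol}(V)\ge c(\eta')^d$, for large $m$ we get
$$
r_{i+1}\ge\mathrm{Vol}(V)\,(c'm-C)>\epsilon\qquad(1\le i\le t).\qquad ∎
$$

### B.3. Proof of Theorem 4.1

For $b\ge0$, define the $\mathcal F_{t-1}$-measurable function
$$
A_t(b)=\max_{x\in\mathcal X}\big(b\,\sigma_{t-1}(x)-|\mu_{t-1}(x)-\theta|\big)_+ .
$$
It is convex, nondecreasing and $1$-Lipschitz, and $A_t(0)=0$. Its left derivative satisfies
$$
A_t'(b_t)\le s_t\qquad\text{whenever }b_t>0. \tag{B.3}
$$
Indeed, the derivative is zero if $A_t(b_t)=0$. Otherwise $x_t$ supplies a supporting line at $b_t$ with slope $s_t$.

Let $Z\sim N(0,1)$. Given $\mathcal F_{t-1}$, the loss $l_t(x)$ has the law of
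$$
\big(\sigma_{t-1}(x)Z-|\mu_{t-1}(x)-\theta|\big)_+\le A_t(Z_+). \tag{B.4}
$$
The loss of the opposite label has the law of $(\sigma_{t-1}(x)Z+|\mu_{t-1}(x)-\theta|)_+$. Therefore, for every nondecreasing $F\ge0$ and every $i\le t$,
$$
\mathbb E[F(l_t(x))\mid\mathcal F_{t-1}]\le\mathbb E[F(l_i(x))\mid\mathcal F_{t-1}]. \tag{B.5}
$$
For $F(u)=u$, this is the argument of Inatsu et al. (2024, Lemma B.3).

For $p\ge2$, we claim that
$$
\int_0^\infty A_t^p\,\phi\le c_p\int_0^\infty (A_t')^p\,\phi,
$$
where $c_2=1$ and $c_p=(2p)^p$ for $p>2$. For $p=2$, apply the Gaussian Poincaré inequality to the odd extension of $A_t$. For $p>2$, integration by parts and the bound $\bar\Phi\le2\phi$ on $[0,\infty)$ give $\int A_t^p\phi\le2p\int A_t^{p-1}A_t'\phi$. Hölder's inequality then gives the claim.

Since $2\bar\Phi(z)\le e^{-z^2/2}$ for $z\ge0$, the variable $b_t$ stochastically dominates $|Z|$. As $A_t'$ is nondecreasing, (B.3) and (B.4) yield
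$$
\mathbb E[l_t(x)^p]\le\frac{c_p}2\,\mathbb E[A_t'(b_t)^p]\le\frac{c_p}2\,\mathbb E[s_t^p].
$$
Let $S_{p,t}=\frac{c_p}{2}\,\mathbb E\sum_{i\le t}s_i^p$. Averaging over $x$, and using Jensen's inequality and (B.5), we obtain
$$
\sum_{i\le t}\mathbb E[r_i^p]\le S_{p,t},\qquad \mathbb E[r_t^p]\le \frac{S_{p,t}}t,\qquad\mathbb E[(R_t/t)^p]\le \frac{S_{p,t}}t. \tag{B.6}
$$
By (2.2), $S_{2,t}\le C_1\gamma_t/4$. Markov's inequality now proves (i).

For (ii), (2.2) shows that the $j$-th largest of $s_1^2,\dots,s_t^2$ is at most $C_1\gamma_j/(2j)$. By (K4),
$$
S_{p,t}\le\frac{c_p}2\sum_{j\le t}\big(Cj^{-\kappa}(\log ej)^C\big)^p .
$$
For $p=1/\kappa$, this is at most $C(\log et)^C$, which gives (4.1). For $p>1/\kappa$, it is bounded in $t$. The remaining assertions follow from (B.6), Markov's inequality and $\mathbb P(T_\epsilon>t)\le\mathbb P(r_{t+1}>\epsilon)$. ∎

### B.4. Proof of Theorem 4.2

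Fix $K\ge2$ and use Case $(-)$ with $m=\sqrt{v_t}/K$. The constants $c,C$ do not depend on $K$. Each $o(1)$ refers to $t\to\infty$ with $K$ fixed, and is uniform over the histories considered.

**Step 1: the algorithm rarely leaves the vertex.** On $G_t$, for $2\le i\le t$, the function $\mu_i+h$ is $C$-Lipschitz and $\mu_i(x_2)\le\theta-1$. Hence
$$
\mu_i(x_2)-\mu_i(x)\ge h(x)-C|x-x_2|\ge(1-C/m)\,h(x),
$$
and so $\mu_i<\theta$ everywhere.

Let $\Delta_i(x)$ be the standard deviation of $f(x)-f(x_2)$ given $\mathcal F_i$. By the triangle inequality, (2.1) and (K2),
$$
\sigma_i(x)-\sigma_i(x_2)\le\Delta_i(x)\le C|x-x_2| .
$$
A natural rule has $\mathrm{STR}_{i-1}(x_i)\ge\mathrm{STR}_{i-1}(x_2)$. Therefore
$$
b_i\,\Delta_{i-1}(x_i)\ge(1-C/m)\,h(x_i)\qquad(3\le i\le t). \tag{B.7}
$$
In particular, $x_i\ne x_2$ implies $b_i\ge c_*m$, for a constant $c_*>0$.

Put $q=\mathbb P(b_1\ge c_*m)$ and $\zeta=\sqrt q+1/m=o(1)$. Consider the following events, which are independent of $\mathcal F_2$.

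- (a) $b_i\le Km$ for $3\le i\le t$.
- (b) For every $n\ge3$, at most $\zeta n$ of $b_3,\dots,b_n$ are at least $c_*m$.

Event (a) has probability at least $(1-1/t)^{t-1}\ge1/e$. Running averages of i.i.d. indicators form a reverse martingale, so the maximal inequality shows that (b) fails with probability at most $q/\zeta=o(1)$. Since $1/e-1/10>1/4$, the events $G_t$, (a) and (b) hold together with probability at least $\mathbb P(\mathcal E)/4$ for large $t$. We work on their intersection.

**Step 2: the last evaluation away from the vertex.** Let $\tau\le t$ be the last round with $x_\tau\ne x_2$. We construct $g\in\mathcal H$ such that
$$
g(x_2)=0,\qquad g(x_\tau)=h(x_\tau),\qquad\|g\|_t\le(K+C)m. \tag{B.8}
$$
If $\tau=1$, take $g=h$.

Suppose that $\tau\ge3$. Among the first $\tau$ evaluations, let $n_0$ be the number at $x_2$ and $n_1$ the number elsewhere. By Step 1 and (b), we have $1\le n_1-1\le\zeta\tau$. Thus $n_1\le2\zeta\tau$, and
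$$
1/n_0\le n_1/n_0=o(1).
$$
By (2.1), (B.7) and (a), there is $g_0\in\mathcal H$ with
$$
g_0(x_\tau)-g_0(x_2)=h(x_\tau),\qquad\|g_0\|_{\tau-1}=\frac{h(x_\tau)}{\Delta_{\tau-1}(x_\tau)}\le(1+o(1))Km .
$$
The definition of the norm gives $|g_0(x_2)|\le\sqrt{\lambda/n_0}\,\|g_0\|_{\tau-1}$.

Let $g_1=g_0-g_0(x_2)k(\cdot,x_2)$. This function vanishes at $x_2$, so evaluations at $x_2$ contribute nothing to its norm. Omitting these terms and applying the triangle inequality, we get
$$
\|g_1\|_{\tau-1}\le\|g_0\|_{\tau-1}+|g_0(x_2)|\sqrt{1+n_1/\lambda}\le(1+o(1))Km .
$$
Furthermore,
$$
|g_1(x_\tau)-h(x_\tau)|=|g_0(x_2)|\,\{1-k(x_\tau,x_2)\}\le o(1)\,m|x_\tau-x_2|\le o(1)\,h(x_\tau).
$$
Multiplying $g_1$ by a factor $1+o(1)$ gives a function $g$ with the two required values. All evaluations in rounds $\tau+1,\dots,t$ are at $x_2$, so
$$
\|g\|_t^2=\|g\|_{\tau-1}^2+h(x_\tau)^2/\lambda .
$$
Since $h\le Cm$, this proves (B.8).

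**Step 3: moving a fixed distance from the vertex.** Let $\eta\in(0,1)$ be a number to be chosen depending on $K$. If $|x_\tau-x_2|\ge\eta$, put $x=x_\tau$. Otherwise, let $x$ be the point at distance $\eta$ from $x_2$ on the ray through $x_\tau$. It belongs to the cube because $x_2$ is a vertex.

In the second case, $g-h$ vanishes at $x_2$ and $x_\tau$, and $\|g-h\|_{\mathcal H}\le CKm$. By Rolle's theorem, its derivative along the ray vanishes between these two points. Then (K2) gives
$$
|g(x)-h(x)|\le CKm\,\omega(\eta)\,\eta\le CK\omega(\eta)\,h(x).
$$
Choose $\eta$ so that $CK\omega(\eta)\le1/K$. In both cases, (2.1) and (B.8) imply
$$
(1-1/K)\,h(x)\le g(x)\le(K+C)\,m\,\sigma_t(x).
$$
After enlarging $C$, we conclude that $W_t(\eta,K+C)$ holds.

Lemmas 3.1 and 3.2 now give $\mathbb P(T_\epsilon>t)\ge\frac18e^{-Cm^2}\bar\Phi((K+C)m)$ for all large $t$. Since $v_t=K^2m^2$,
$$
\liminf_{t\to\infty}\frac{\log\mathbb P(T_\epsilon>t)}{v_t}\ge-\frac{(K+C)^2+2C}{2K^2}.
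$$
Letting $K\to\infty$ completes the proof. ∎

### B.5. Proof of Theorem 4.3

The upper bound is in Theorem 4.1. For the lower bound we use Case $(+)$. By (2.2) and (K4), for each $s>0$ the number of rounds with $s_i\ge s$ is at most a finite deterministic number $N(s)$.

Fix an integer $K\ge1$. An integer $J>K$ will be chosen below, depending on $K$ but not on $m$. Put $t_j=\lceil e^{j^2m^2/2}\rceil$, and consider the following events.

- (a) For every $j\in\{K,\dots,J\}$, we have $b_i\le(j+1)m$ for $3\le i\le t_j$.
- (b) At least $m$ of the rounds $3\le i\le t_J$ have $b_i\ge(J-1)m$.

Both are independent of $\mathcal F_2$ and have probability tending to one as $m\to\infty$. For (a), use a union bound. For (b), the count is binomial with mean asymptotic to $e^{(2J-1)m^2/2}$. Hence $G_{t_J}$, (a) and (b) hold together with probability at least $\mathbb P(\mathcal E)/2$ for large $m$. We work on their intersection.

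**Step 1: the acquisition function never vanishes identically.** For $3\le i\le t_J$, we have $\mu_{i-1}(x_2)>\theta>\mu_{i-1}(x_1)$. So $\mu_{i-1}=\theta$ at some point. At that point $\mathrm{STR}_{i-1}>0$, because $b_i>0$ almost surely and noisy observations leave a positive variance.

Under any tie-breaking rule, $x_i$ therefore maximizes $\mathrm{STR}_{i-1}$ and has a positive value. By (3.1), $b_is_i\ge h(x_i)-C$. Let $U=\{x\in\mathcal X:|x-x_2|\ge1/4\}$, on which $h\ge cm$. For large $m$, (a) gives
$$
h(x_i)\le(j+2)\,m\,s_i\qquad\text{if }x_i\in U,\ 3\le i\le t_j,\ K\le j\le J. \tag{B.9}
$$

**Step 2: the set $U$ is evaluated in some round of $(t_K,t_J]$.** By (B.9), at most $N_K=1+N(c/(K+2))$ of the first $t_K$ evaluations lie in $U$. Suppose that no later evaluation up to round $t_J$ lies in $U$.

Translate a fixed smooth bump to obtain a function $g$ with $0\le g\le1$ and $g(x_1)=1$, supported within distance $1/4$ of $x_1$. It vanishes on $\mathcal X\setminus U$, so (K3) gives $\|g\|_{t_J}^2\le C+N_K/\lambda$. By (2.1),
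$$
\sigma_i(x_1)\ge a_K:=(C+N_K/\lambda)^{-1/2}\qquad(i\le t_J).
$$
The number $a_K$ does not depend on $J$ or $m$.

By (3.1), $|\mu_{i-1}(x_1)-\theta|\le Cm$ for $3\le i\le t_J$. Choose $J$ so that $(J-1)a_K\ge2C$ for this constant. Then every round counted in (b) satisfies
$$
b_is_i\ge\mathrm{STR}_{i-1}(x_i)\ge\mathrm{STR}_{i-1}(x_1)\ge b_ia_K-Cm\ge b_ia_K/2 .
$$
This forces $m\le N(a_K/2)$, which is false for large $m$.

**Step 3: choosing the horizon.** By Step 2, there are $j\in\{K,\dots,J-1\}$ and $i\in(t_j,t_{j+1}]$ with $x_i\in U$. Since posterior variances decrease with time, (B.9) gives
$$
h(x_i)\le(j+3)\,m\,s_i\le(j+3)\,m\,\sigma_{t_j}(x_i).
$$
Thus $W_{t_j}(1/4,j+3)$ holds. By the union bound, some deterministic $j\in\{K,\dots,J-1\}$ satisfies $\mathbb P(W_{t_j}(1/4,j+3))\ge\mathbb P(\mathcal E)/(2J)$. For this $j$ and large $m$, Lemmas 3.1 and 3.2 yield
$$
\mathbb P(T_\epsilon>t_j)\ge\frac{e^{-Cm^2}}{4J}\,\bar\Phi\big((j+4)m\big)\ge t_j^{-1-C/K},
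$$
where $C$ does not depend on $K$. Let $m\to\infty$ and then $K\to\infty$. ∎

### B.6. Proof of Theorem 4.4

In either setting, for each $\eta>0$ there are infinitely many $t$ with
$$
\mathbb P(T_\epsilon>t)>t^{-1-\eta}. \tag{B.10}
$$
For $p>1$, take $\eta<p-1$. The bound $\mathbb E[T_\epsilon^p]\ge t^p\,\mathbb P(T_\epsilon>t)$ then shows that this moment is infinite. Together with Theorem 4.1(ii), this proves (i).

For (ii), take $\epsilon=2$, choose $\eta>0$ with $\kappa'(1+\eta)<\kappa$, and set $\delta=t^{-1-\eta}$. The proposed bound $C\delta^{-\kappa'}t^{-\kappa}(\log et)^C$ tends to zero. By (B.10), however, for infinitely many $t$ both $r_t$ and $R_t/t$ exceed $1$ with probability greater than $\delta$. ∎

### B.7. Proof of Theorem A.1

We use the functions $A_i$ of Section B.3. The statements (B.3)–(B.5) do not depend on the distribution of $\beta_t$. Put $w=\sqrt v$ and $\xi=w\sqrt{C_1\gamma_n/(2n)}$. Let $\tau$ be the first round $i$ with $A_i(w)\le\xi$, so that $\{\tau=i\}\in\mathcal F_{i-1}$.

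By Chernoff's inequality, with probability at least $1-e^{-n/4}$ there are $n$ rounds $i\le t$ with $b_i\ge w$. By (2.2), one of them has $ws_i\le\xi$. For this round, convexity and (B.3) give $A_i(w)\le wA_i'(b_i)\le\xi$. Hence $\mathbb P(\tau>t)\le e^{-n/4}$.

Let $i\le t$. On $\{\tau=i\}$, (B.5), (B.4) and the Lipschitz property of $A_i$ give
$$
\mathbb E[(l_t(x)-\xi)_+\mid\mathcal F_{i-1}]\le\mathbb E[(l_i(x)-\xi)_+\mid\mathcal F_{i-1}]\le\mathbb E[(Z-w)_+]\le e^{-v/2}.
$$
On $\{\tau>t\}\in\mathcal F_{t-1}$, we use $\mathbb E[l_t(x)\mid\mathcal F_{t-1}]\le1$. Averaging over $x$ and applying Jensen's inequality, we obtain $\mathbb E[(r_t-\xi)_+]\le e^{-v/2}+e^{-n/4}$. Markov's inequality finishes the proof. ∎

### B.8. Proof of Theorem A.2

(i) Put $u_t=(c_0^{-1}\log t)^{1/\alpha}$ and fix $\eta\in(0,1)$. For large $t$, the value $v_t=(1+\eta)u_t$ is admissible in Theorem 4.2, which bounds $\mathbb P(r_t>\epsilon)$ from below.

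For the upper bound, take $v=(1-\eta)u_t$ and $n=\lceil v^{1/\kappa}\rceil$. Then $v\gamma_n/n\to0$ by (K4), and $n\ge2v$ for large $t$. Also, $t\,\mathbb P(\beta_1\ge v)$ grows at least like a positive power of $t$, so it eventually exceeds $2n$. Theorem A.1, applied with $\epsilon/2$, gives $\mathbb P(r_t>\epsilon)\le4\epsilon^{-1}e^{-v/2}$. Let $\eta\to0$.

(ii) Take $v=2L$, $n=\lfloor t/(2+4L)\rfloor$ and $\epsilon=1/t$ in Theorem A.1. The condition $t\ge30L^2$ implies $L\ge2$ and $n\ge t/(6L)\ge4L$. The failure probability is therefore at most $2te^{-L}=\delta$, and
$$
\sqrt{vC_1\gamma_n/(2n)}\le L\sqrt{6C_1\gamma_t/t}.\qquad ∎
$$
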